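\documentclass[10pt,twocolumn]{article}

\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dmax}{D_{\max}}
\DeclareMathOperator{\avg}{avg}

\title{\textbf{One Inequality, Both Constants: A Short Proof of the Ball
Geometry of Balanced Prototypes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prototype classifier for open-set recognition can accept an input when its
distance to the nearest prototype is small relative to its mean distance to
the others. For prototypes of equal norm and zero sum, Sharma and Mourya proved
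that a squared version of this score has unions of balls as its sublevel sets,
and that these sets bound the acceptance region from inside and outside. Their
inner bound has constant $1/2$ in general and $3/4$ for a regular simplex, and
the two constants come from separate arguments.

We give a shorter, self-contained proof of the whole theorem. Averaging
Ptolemy's inequality confines all the prototype distances to one interval. The
resulting variance bound gives the outer inclusion and both inner inclusions at
once, with no case analysis and no extremal problem. It also slightly
strengthens the theorem: both constants follow from a single formula in the
diameter of the prototype set.
\end{abstract}

%% ============================================================
\section{Introduction}\label{sec:intro}

In open-set recognition (OSR), test inputs may belong to none of the training
classes, so a classifier needs a rule for declining to label them
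\cite{scheirer}. One such rule thresholds the ratio $U$ of the nearest-prototype
distance to the mean of the remaining, or \emph{rival}, distances \cite{ucdsc}.

\textbf{Balanced prototypes and ball geometry.}
Sharma and Mourya \cite{sm} study $U$ through a score $U_2$ built in the same
way from squared distances. Their central result \cite[Theorem~8]{sm} applies
to $C$ prototypes of equal norm and zero sum. It identifies each set
$\{U_2\le\rho\}$, $0\le\rho<1$, as a union of $C$ explicit balls, and shows that
\[
\{U_2\le c\,\theta^2\}\subseteq\{U\le\theta\}\subseteq\{U_2\le\theta^2\}
\]
with $c=1/2$, or $c=3/4$ for a regular simplex. Their bounds on the false
acceptance rate are deduced from this theorem.

\textbf{Where the work lies.}
Finding the balls is a matter of completing a square. Most of the proof in
\cite{sm} concerns the inclusions, which take three arguments. The outer one is
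a comparison of means (Proposition~6 there). The constant $1/2$ comes from
estimates in terms of the norm of the input (Appendix~B). The constant $3/4$
needs a chain of its own (Lemmas~3(i) and~7): a lower bound on each rival
distance, a bound of $3$ on their ratios, a reduction to two-point
distributions, and the maximization of $\sqrt{1+8p}/(1+2p)$.

\textbf{Our contributions.}
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{One argument in place of three (Section~\ref{sec:geometry}).}
A two-step estimate (Proposition~\ref{prop:comparison}) gives all the
inclusions, with
\[
c=1-\frac{\Dmax^2}{4B}.
\]
Here $\Dmax^2$ is the largest, and $B$ the mean, squared distance between two
distinct prototypes. Their ratio is at most $2$ in general and equals $1$ for a
simplex, which accounts for both $1/2$ and $3/4$ (Theorem~\ref{thm:main}).

\item \textbf{The simplex dichotomy (Section~\ref{sec:dichotomy}).}
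The identity used in the averaging also shortens the proof of the companion
result \cite[Theorem~11]{sm}.
\end{enumerate}

\textbf{Paper structure.}
Section~\ref{sec:related} credits the ingredients, and
Section~\ref{sec:prelim} sets out the definitions and two elementary facts.
The proofs are given in full in Section~\ref{sec:geometry}.
Section~\ref{sec:conclusion} discusses their scope.

%% ============================================================
\section{Related Work}\label{sec:related}

\textbf{Prototype and simplex methods.}
Classifiers with fixed simplex prototypes are developed in \cite{dsc} and
combined with the score $U$ in \cite{ucdsc}. The analysis through $U_2$ and the
theorems reproved here are due to Sharma and Mourya \cite{sm}, whose proofs are
the only earlier ones we know. For the balls themselves we keep their
calculation, which is the one behind the classical circles of Apollonius.

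\textbf{Distance inequalities.}
Ptolemy's inequality and its proof by inversion are classical; see
\cite{schoenberg,km} for the inequality in inner product spaces. For an
equilateral triangle it yields Pompeiu's theorem that the distances from a point
to the three vertices obey the triangle inequality; see \cite{mm} for a version
in inner product spaces. Our step is to average Ptolemy's inequality over one of
its four points, so that a zero sum can do the job of equal side lengths.

\textbf{Variance bounds.}
Numbers in an interval of length $w$ have variance at most $w^2/4$. This is
Popoviciu's inequality \cite{popoviciu}; higher-dimensional forms appear in
\cite{lm}. We include the proofs of both classical inequalities.

%% ============================================================
\section{Preliminaries}\label{sec:prelim}

We keep the setting and assumption labels of \cite{sm}. Let $C,d\ge2$, and write
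$\avg_{k\ne j}$ for $\frac1{C-1}\sum_{k\ne j}$.

\begin{assumption}[A1$'$: Balanced equal-norm code]
The points $s_1,\dots,s_C\in\R^d$ are distinct, have a common norm $R>0$, and
sum to zero. Put
\begin{gather*}
\Dmax:=\max_{j,k}\|s_j-s_k\|,\qquad B:=\frac{2CR^2}{C-1},\\
\kappa:=1-\frac{\Dmax^2}{4B}.
\end{gather*}
\end{assumption}

\begin{assumption}[A1$''$: Regular simplex]
In addition, $\langle s_j,s_k\rangle=-R^2/(C-1)$ for $j\ne k$. Equivalently,
$\|s_j-s_k\|^2=B$ for $j\ne k$.
\end{assumption}

\begin{assumption}[A2: Scores]
Given $z\in\R^d$, put $d_k:=\|z-s_k\|$ and choose $j$ with $d_j$ smallest. Set
\begin{align*}
\mu&:=\avg_{k\ne j}d_k, & U(z)&:=d_j/\mu,\\
\nu&:=\avg_{k\ne j}d_k^2, & U_2(z)&:=d_j^2/\nu,
\end{align*}
and $\alpha(z):=\max_k\langle z,s_k\rangle$. These values do not depend on how
ties are broken, and $\mu,\nu>0$ because the prototypes are distinct.
\end{assumption}

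\noindent\textbf{Sums of squares.}
With $q:=\|z\|^2+R^2$, A1$'$ gives
\begin{equation}\label{eq:squares}
d_k^2=q-2\langle z,s_k\rangle,\qquad \sum_k d_k^2=Cq.
\end{equation}
Taking $z=s_i$, we get the same sum at every prototype:
\begin{equation}\label{eq:rows}
\sum_l\|s_i-s_l\|^2=(C-1)B\qquad\text{for all }i.
\end{equation}

\noindent\textbf{Ptolemy's inequality.}
For any indices $j,k,l$,
\begin{equation}\label{eq:ptolemy}
d_k\|s_j-s_l\|\le d_j\|s_k-s_l\|+d_l\|s_j-s_k\|.
\end{equation}
Indeed, the points $y_i:=(s_i-z)/d_i^2$ satisfy
$\|y_j-y_l\|=\|s_j-s_l\|/(d_jd_l)$, as squaring shows. So \eqref{eq:ptolemy} is
the triangle inequality for $y_j,y_k,y_l$ multiplied by $d_jd_kd_l$. It extends
by continuity to $z\in\{s_1,\dots,s_C\}$.

%% ============================================================
\section{Score Comparison and Exact Ball Geometry}\label{sec:geometry}

\begin{proposition}[Two-sided comparison]\label{prop:comparison}
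Under A1$'$ and A2, we have $\kappa\,U^2\le U_2\le U^2$ on $\R^d$.
\end{proposition}

\begin{proof}
Let $s_j$ be nearest to $z$, and fix $k$. Take the root mean square of
\eqref{eq:ptolemy} over $l\ne j$. By \eqref{eq:rows} and the triangle inequality
in $\R^{C-1}$,
\[
d_k\sqrt B\le d_j\sqrt B+\Dmax\sqrt\nu .
\]
Thus every $d_k$ lies in $[d_j,d_j+w]$, where $w:=\Dmax\sqrt{\nu/B}$. The
variance $\nu-\mu^2$ of the rival distances is at most their mean squared
deviation from the midpoint of this interval, so
\[
0\le\nu-\mu^2\le w^2/4=(1-\kappa)\nu .
\]
Hence $\kappa\le\mu^2/\nu\le1$, and $U_2=(\mu^2/\nu)\,U^2$.
\end{proof}

\begin{theorem}[Ball geometry; {\cite[Theorem~8]{sm}}]\label{thm:main}
Assume A1$'$ and A2. For $\rho\in[0,1)$ put
\begin{gather*}
t(\rho):=\frac{1-\rho}{1+\rho/(C-1)},\qquad \gamma_\rho:=\frac1{t(\rho)}\ge1,\\
\mathbb B_j(\rho):=\bigl\{z:\|z-\gamma_\rho s_j\|^2\le R^2(\gamma_\rho^2-1)\bigr\}.
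\end{gather*}
\begin{enumerate}[label=(\roman*),leftmargin=1.8em,itemsep=2pt]
\item $\displaystyle U_2(z)=
\frac{\|z\|^2+R^2-2\alpha(z)}{\|z\|^2+R^2+\frac{2}{C-1}\alpha(z)}$.

\item $\{U_2\le\rho\}=\bigcup_j\mathbb B_j(\rho)$, a compact set.

\item If $\|z\|=R$, then $U_2(z)\le\rho$ exactly when
$\langle z,s_j\rangle\ge t(\rho)R^2$ for some $j$.

\item For $\theta\in[0,1)$, the inclusions
\[
\bigcup_j\mathbb B_j(c\,\theta^2)\subseteq\{U\le\theta\}
\subseteq\bigcup_j\mathbb B_j(\theta^2)
\]
hold with $c=1/2$, and under A1$''$ with $c=3/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:squares}, the smallest squared distance is $q-2\alpha(z)$ and the
others average to $q+2\alpha(z)/(C-1)$. This is (i). Clearing the denominator,
$U_2(z)\le\rho$ says that $q-2\gamma_\rho\langle z,s_j\rangle\le0$ for some $j$.
Setting $q=2R^2$ gives (iii), and (ii) follows from
\[
q-2\gamma_\rho\langle z,s_j\rangle
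=\|z-\gamma_\rho s_j\|^2-R^2(\gamma_\rho^2-1).
\]

Since $\Dmax^2\le4R^2\le2B$, we have $\kappa\ge1/2$. Under A1$''$,
$\Dmax^2=B$ and $\kappa=3/4$. For any $c\in[0,\kappa]$,
Proposition~\ref{prop:comparison} gives
\[
U_2\le c\,\theta^2\ \Longrightarrow\ U\le\theta\ \Longrightarrow\ U_2\le\theta^2,
\]
which together with (ii) proves (iv).
\end{proof}

\textbf{Interpretation.}
The proof establishes (iv) with $c=\kappa$, which is more than is stated in
\cite{sm}. Every balanced equal-norm code has
$\kappa\ge1-R^2/B=(C+1)/(2C)$. The simplex constant is also stable: if
$\Dmax^2\le(1+\varepsilon)B$, then $\kappa\ge(3-\varepsilon)/4$.

The next two remarks concern the best constants and are not needed for the
theorem.

\begin{remark}[Tightness]\label{rem:tight}
For even $C$, take $C/2$ distinct points of norm $R$ tending to a common limit,
together with their negatives. At $z=s_1$, exactly $C/2$ rival distances tend to
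$2R$ and the rest tend to $0$, so $\mu^2/\nu\to C/(2(C-1))$. Since $\mu^2/\nu$
is continuous in $z$, no larger constant depending only on $C$ can replace
$\kappa$ in Proposition~\ref{prop:comparison}. Thus $(C+1)/(2C)$ is within
$1/(2C(C-1))$ of the best such constant.
\end{remark}

\begin{remark}[The exact simplex]\label{rem:simplex}
Sharma and Mourya suggest that their simplex constant might be improved. It can
be, for every $C$. Under A1$''$, let $s_j$ be nearest to $z$ and let $m=d_l$ be
the least rival distance. Then \eqref{eq:ptolemy} gives Pompeiu's inequality
$d_k\le d_j+d_l\le2m$. Averaging $(d_k-m)(2m-d_k)\ge0$ over $k\ne j$, as in the
usual proof of Kantorovich's inequality, yields
\[
\nu\le3m\mu-2m^2=\tfrac98\mu^2-2\bigl(m-\tfrac34\mu\bigr)^2.
\]
So (iv) holds with $c=8/9$. For $C=3$ one cannot exceed $9/10$, because the
rival distances at $z=-s_1$ are $R$ and $2R$.
\end{remark}

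\subsection{The Simplex Dichotomy}\label{sec:dichotomy}

The \emph{simplex defect} $\lambda_j\ge1$ of \cite{sm} is the root mean square
of the distances $\|s_j-s_k\|$, $k\ne j$, divided by their mean.

\begin{theorem}[Dichotomy; {\cite[Theorem~11]{sm}}]\label{thm:dichotomy}
Under A1$'$, these conditions are equivalent: (i) every $\lambda_j$ equals $1$;
(ii) the prototypes are equidistant; (iii) A1$''$ holds. If $d<C-1$, then some
$\lambda_j$ exceeds $1$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i). If $\lambda_j=1$, the
distances from $s_j$ to the other prototypes have zero variance, so by
\eqref{eq:rows} they all equal $\sqrt B$. Thus (i) implies (iii). Under (iii)
the Gram matrix is $\frac B2(I-\frac1C\mathbf1\mathbf1^{\top})$, which has rank
$C-1$. Hence $d\ge C-1$.
\end{proof}

%% ============================================================
\section{Conclusion}\label{sec:conclusion}

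The two scores differ only through the variance of the rival distances, and one
average of Ptolemy's inequality bounds that variance for every balanced
equal-norm code. The regular simplex then needs no separate treatment: its
constant $3/4$ is obtained by substituting its diameter.

\textbf{Limitations and future work.}
The simplification concerns the inclusions in Theorem~\ref{thm:main}(iv);
parts (i)--(iii) were already a direct calculation. We have not revisited the
Lipschitz, probabilistic or loss analyses of \cite{sm}. The best constant valid
for all regular simplices lies in $[8/9,\,9/10]$ by Remark~\ref{rem:simplex},
and we have not determined it.

\end{document}
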